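\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\setlist[enumerate]{label=\textup{(\roman*)},itemsep=2pt,topsep=3pt}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\D}{\mathbb D}
\newcommand{\calA}{\mathcal A}
\newcommand{\calH}{\mathcal H}
\newcommand{\calR}{\mathcal R}
\newcommand{\calQ}{\mathcal Q}
\newcommand{\calB}{\mathcal B}
\newcommand{\Ecvx}{\mathcal E^{\mathrm{cvx}}}
\newcommand{\Eavg}{\mathcal E^{\mathrm{avg}}}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\supp}{supp}
\newcommand{\step}[2]{\par\medskip\noindent\textbf{Step #1: #2}\par\smallskip}

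\title{Sharp Approximation Rates for Merging Neural Networks\\
with Affine Latent Parameterizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model merging replaces several networks by a convex combination of their
parameter vectors. If the $P$ parameters of a ReLU network are generated
affinely from $M\le P$ latent coordinates, merging amounts to combining latent
vectors. Zhang proved that such networks approximate a single
$\alpha$-H\"older function on $[0,1]^d$ at the sharp rate $(PM)^{-\alpha/d}$,
using a discontinuous encoding. We ask what remains of this rate when every
merged network must approximate the corresponding combination of the targets.
For arbitrary convex combinations of $k$ networks there is an exact threshold.
If $M\le 2k-2$, the optimal error has order $M^{-\alpha/d}$, however large $P$
is. If $M\ge 2k-1$, it has the full order $(PM)^{-\alpha/d}$, with constants
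depending on $k$. For uniform averages of $q$ networks there is no threshold,
and we obtain the rate $[M(1+P/\log 2q)]^{-\alpha/d}$ with constants
independent of $q$. This rate is optimal for every $q$ when the parameters are
bounded, and for $q\ge P^{64}$ without any bound on the parameters.
\end{abstract}

\section{Introduction}

Networks that share an architecture are often combined by averaging their
parameters. This operation underlies federated averaging \cite{McMahan}, model
soups \cite{Wortsman}, and task arithmetic \cite{Ilharco}. Ideally, the merged
network behaves like the ensemble of its constituents at the cost of one
forward pass. A model that is linear in its trainable parameters has this
property exactly, but it can only approximate as well as a linear space.

Affine latent parameterizations allow this conflict to be measured. In the
model of Zhang \cite{Zhang}, an architecture $\Phi$ with at most $P$ parameter
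slots and an affine map $\calA$ on $\R^M$ are fixed for a whole target class.
A target $f$ receives a latent vector $\xi_f$ and the parameters
$\theta_f=\calA(\xi_f)$. For the unit $\alpha$-H\"older ball on $[0,1]^d$ and
$4\le M\le P$, Zhang showed that the optimal uniform error has order
$(PM)^{-\alpha/d}$, whereas a linear space of dimension $M$ gives only
$M^{-\alpha/d}$. Since $\calA$ is affine, every probability vector $\lambda$
satisfies
\[
 \sum_j\lambda_j\theta_{f_j}=\calA\Bigl(\sum_j\lambda_j\xi_{f_j}\Bigr).
\]
The generated family is therefore closed under merging. However, the latent
vectors in \cite{Zhang} hold long digit strings, and nothing is claimed about
their averages. Some irregularity is unavoidable, because a continuous map
$f\mapsto\xi_f$ cannot improve on $M^{-\alpha/d}$ \cite{DHM}. We thus ask:

\begin{quote}
If the network with parameters $\sum_j\lambda_j\theta_{f_j}$ must approximate
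$\sum_j\lambda_jf_j$, what is the optimal worst-case error in terms of $M$,
$P$, and the number of merged networks?
\end{quote}

Each target is encoded on its own, before its partners and the coefficients
$\lambda_j$ are known. The merged network receives no side information.

The answer depends on which coefficients are allowed. Take $M\le P$ for
simplicity. For arbitrary convex combinations of $k$ networks, the optimal
error has order
\[
 M^{-\alpha/d}\quad\text{if }M\le 2k-2,
 \qquad\qquad
 (PM)^{-\alpha/d}\quad\text{if }M\ge 2k-1,
\]
where only the second estimate has constants depending on $k$. For example,
suppose that the segment between any two parameter vectors must track the
segment between their targets. With two latent coordinates, the error stays
above a positive constant for networks of every size. With three, it decays
like $P^{-\alpha/d}$, as fast as it would with no merging requirement.

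For uniform averages of $q$ networks, one latent coordinate suffices for every
$q$. The cost appears in the network budget, and the rate becomes
\[
 \Bigl[M\Bigl(1+\frac{P}{\log 2q}\Bigr)\Bigr]^{-\alpha/d}.
\]
It falls to the linear rate only when $q$ is exponential in $P$.

Our contributions are the following.
\begin{enumerate}
\item We construct networks that attain the optimal single-target rate and can
be merged $k$ at a time with arbitrary convex coefficients, for every
$M\ge2k-1$.
\item We prove that for $M\le 2k-2$ no decoder of any size improves on the
order of linear approximation. Hence $2k-1$ is the exact threshold.
\item We attain the displayed rate for uniform averages with bounded
parameters. We prove matching lower bounds for all $q$ under a parameter bound,
and for $q\ge P^{64}$ without one.
\end{enumerate}

The main construction places each digit string on the moment curve. A merged
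latent vector then lists the moments of a measure with $k$ atoms. To keep the
optimal rate, the network must solve this moment problem to $N$ bits with
$O_k(N)$ parameters, even when atoms collide or masses vanish. The threshold
comes from an obstruction of van Kampen--Flores type. The logarithmic loss comes
from averaging targets with geometrically decreasing multiplicities.

Section~\ref{sec:context} discusses earlier work and the limits of the results.
Section~\ref{sec:model} states the theorems. Sections~\ref{sec:upper}
and~\ref{sec:lower} prove the upper and lower bounds, and
Section~\ref{sec:conclusion} concludes.

\section{Related work, interpretation, and scope}\label{sec:context}

\subsection{Model merging}

Wortsman et al.\ \cite{Wortsman} compare parameter averaging with ensembling,
and Wang et al.\ \cite{MLoss} estimate the discrepancy unit by unit.
Ortiz-Jimenez et al.\ \cite{Ortiz} improve task arithmetic by linearizing the
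network. Limits to merging have been studied through Gaussian widths
\cite{Experts} and through rate--distortion bounds \cite{Cao}. These works
analyze given trained models. Here the architecture and the encoding are
optimized for a function class. We are not aware of an earlier minimax
approximation rate under a merging requirement.

\subsection{Approximation theory, moments, and embeddings}

The closest result is \cite{Zhang}, whose problem is the case $k=q=1$ of ours.
It extends the rate $P^{-2\alpha/d}$ of Yarotsky \cite{Yarotsky}, which rests on
bit extraction \cite{BMM}. We borrow from \cite{Zhang} the organization into a
slowly varying table, a loader, and a prefix decoder. Medians of shifted copies
come from \cite{LSYZ}, and iterated tent maps from \cite{Telgarsky}. Leaving
room between digits to prevent carries is standard.

That $2k-1$ moments determine a probability measure with $k$ atoms is
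classical. Lemma~\ref{lem:moments} is a form of the moment comparison theorem
of Wu and Yang \cite{WuYang}, who also project noisy moments back onto the
moment space. Moment embeddings are used for network inputs in
\cite{Zaheer,Amir}. The additional step needed here is an inverse of linear
size. It is supplied by Lemma~\ref{lem:semialg}, which combines quantifier
elimination with Horner's digit-by-digit method for roots.

The Borsuk--Ulam argument of DeVore, Howard, and Micchelli \cite{DHM} uses a
sphere of dimension $M$, whose simplices have $M+1$ vertices. In our setting it
therefore covers $M\le k-1$. To reach $2k-2$ we use
Proposition~\ref{prop:cube}. It is a variant of the van Kampen--Flores theorem
\cite{Matousek} and of the theorem of Lov\'asz and Schrijver on antipodal faces
\cite{LS}; see also \cite{NW}. We prove the version we need directly. The
geometric superposition in Lemma~\ref{lem:super} is adapted from lower bounds
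for sparse recovery \cite{DIPW}.

\subsection{Interpretation and scope}

Our theorems concern representation over exact real numbers. The encodings are
discontinuous, and we do not claim that training finds them. They show that
compatibility with merging is much weaker than continuity of the encoding or
linearity of the model.

Two quantities are not determined. First, the constant in the upper bound for
$M\ge2k-1$ depends on $k$ through quantifier elimination, and we do not estimate
it. That construction also uses exponentially large weights, as does the one in
\cite{Zhang}. Second, for uniform averages with $q<P^{64}$ and unbounded
parameters, our upper bound exceeds the known lower bound \eqref{eq:zhang} by a
factor of order at most $(\log 2q)^{\alpha/d}$.

\section{Problem formulation and main results}\label{sec:model}

\subsection{Notation and model}

Fix an integer $d\ge1$ and $0<\alpha\le1$. Let $\calH$ be the set of functions
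$f:[0,1]^d\to[-1,1]$ with $|f(x)-f(y)|\le\|x-y\|_2^\alpha$ for all $x,y$. We
write $\varrho(t)=\max\{t,0\}$ for the ReLU, $\med$ for the median, and
$\langle t\rangle$ for the distance from $t$ to $\Z$. Logarithms have base two
unless another base is shown. The positive constants $c,C$ may depend on
$\alpha$ and $d$; further dependence is shown by subscripts.

An architecture $\Phi$ is a fully connected ReLU architecture with $d$ inputs,
one affine output, and at least one hidden layer. Its number of weights and
biases, including those set to zero, is $P_\Phi$. The function realized with
parameters $\theta$ is $\Phi_\theta$. We assume $M\ge1$ and $P\ge d+3$, the size
of the smallest architecture, and put
\[
 r:=\min\{M,P\}.
\]

A \emph{scheme} with budgets $(M,P)$ consists of an architecture with
$P_\Phi\le P$, an affine map $\calA:\R^M\to\R^{P_\Phi}$, and an arbitrary map
$f\mapsto\xi_f$ from $\calH$ to $\R^M$. The vectors $\theta_f:=\calA(\xi_f)$
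lie in an affine subspace of dimension at most $r$. For a set $\Lambda$ of
probability vectors, the merging error of the scheme is
\[
 \calR_\Lambda:=\sup_{\lambda\in\Lambda}\ \sup_{f_1,f_2,\ldots\in\calH}
 \Bigl\|\Phi_{\sum_j\lambda_j\theta_{f_j}}-\sum_j\lambda_jf_j
 \Bigr\|_{L^\infty([0,1]^d)}.
\]
The targets $f_j$ need not be distinct. Let $\Ecvx_k(M,P)$ be the infimum of
$\calR_\Lambda$ over all schemes when $\Lambda$ is the probability simplex
$\Delta_k\subset\R^k$. Let $\Eavg_q(M,P)$ be the infimum when
$\Lambda=\{(1/q,\ldots,1/q)\}\subset\R^q$. Because targets may repeat, this case
covers all convex coefficients in $q^{-1}\Z$. We write $\Eavg_{q,R}(M,P)$ when
the infimum is restricted to schemes with $\|\theta_f\|_\infty\le R$ for all $f$.

Taking all targets equal and applying the H\"older lower bound of \cite{Zhang},
which holds for all $M$ and $P$, gives
\begin{equation}\label{eq:zhang}
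 \min\{\Ecvx_k(M,P),\ \Eavg_q(M,P)\}\ge c\,(Pr)^{-\alpha/d}.
\end{equation}

\subsection{Main results}

\begin{theorem}[Upper bounds]\label{thm:upper}
There is $R_d\ge1$, depending only on $d$, such that the following hold for all
$k,q\ge1$.
\begin{enumerate}
\item $\Ecvx_k(M,P)\le Cr^{-\alpha/d}$.
\item If $M\ge2k-1$, then $\Ecvx_k(M,P)\le C_k(Pr)^{-\alpha/d}$.
\item $\Eavg_q(M,P)\le\Eavg_{q,R_d}(M,P)\le C[r(1+P/\log 2q)]^{-\alpha/d}$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Lower bound for convex combinations]\label{thm:cvx}
If $M\le2k-2$, then
\[
 \Ecvx_k(M,P)\ge\tfrac14(r+2)^{-\alpha/d}.
\]
\end{theorem}

\begin{theorem}[Lower bounds for uniform averages]\label{thm:avg}
Let $q\ge1$.
\begin{enumerate}
\item For every $R\ge1$,
$\Eavg_{q,R}(M,P)\ge c_R[r(1+P/\log2q)]^{-\alpha/d}$.
\item If $q\ge P^{64}$, then
$\Eavg_q(M,P)\ge c\,[r(1+P/\log2q)]^{-\alpha/d}$.
\end{enumerate}
\end{theorem}

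Theorem~\ref{thm:avg} matches Theorem~\ref{thm:upper}(iii). The other
statements, together with \eqref{eq:zhang}, give the threshold.

\begin{corollary}[Exact latent dimension for merging]
For all $k\ge1$,
\[
 \Ecvx_k(M,P)\asymp_{\alpha,d}r^{-\alpha/d}\ \text{ if }M\le2k-2,
 \qquad
 \Ecvx_k(M,P)\asymp_{\alpha,d,k}(Pr)^{-\alpha/d}\ \text{ if }M\ge2k-1.
\]
If $0<\varepsilon<\frac14(2k)^{-\alpha/d}$, the least latent dimension of a
scheme with $\calR_{\Delta_k}\le\varepsilon$ is exactly $2k-1$.
\end{corollary}

\section{Constructive proof of the upper bounds}\label{sec:upper}

Section~\ref{sec:programs} sets up a language for narrow networks.
Sections~\ref{sec:avg-reader} and~\ref{sec:cvx-reader} construct decoders for
merged digit strings. Section~\ref{sec:assembly} turns either decoder into a
scheme, and Section~\ref{sec:budgets} fits it to the budgets.

\subsection{Programs and rounding}\label{sec:programs}

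A \emph{program} acts on $w$ real registers, which initially hold the inputs and
zeros. Each instruction overwrites one register by an affine function of the
registers, or by the ReLU of such a function. The \emph{length} is the number of
instructions.

Store a register $u$ as the pair $(\varrho(u),\varrho(-u))$. Each instruction is
then one hidden layer of width $2w$, so a program of length $\ell\ge1$ is a
network with $O(w^2\ell)$ slots. Every slot equals $0$, $\pm1$, or an instruction
coefficient up to sign. Latent coordinates will occur only as constant terms of
instructions. The resulting parameter map is therefore affine.

In all programs below, the number of registers is bounded in terms of $d$ and,
for convex combinations, $k$. A program is \emph{tame} if its coefficients are
bounded in the same sense. Absolute values, minima, maxima, and medians of
boundedly many registers have tame programs of bounded length. Multiplication
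by $2^N$ has a tame program of length $N$. The identities
\[
 \langle t\rangle=\min\{|t|,1-|t|\}\quad(|t|\le1),
 \qquad
 \langle2t\rangle=\min\{2\langle t\rangle,1-2\langle t\rangle\}\quad(t\in\R)
\]
give a tame program of length $O(N)$ for $t\mapsto\langle2^Nt\rangle$ on
$[-1,1]$.

A continuous map cannot round every input, so we round in several ways and
take a median afterwards. If more than half of the resulting values lie in an
interval, their median lies there too.

\begin{lemma}[Rounding by majority]\label{lem:round}
Let $n,N\ge1$ and $K=2^N$. There are programs $Q_0,\ldots,Q_{2n}$ of length
$O_n(N)$, with register counts and coefficients bounded in terms of $n$, such
that for every $u\in[0,1]^n$ at least $n+1$ indices $s$ satisfy
\[
 Q_s(u)\in\{0,\ldots,K-1\}^n,\qquad \|Q_s(u)/K-u\|_\infty\le2/K.
\]
We call these indices good for $u$.
\end{lemma}

\begin{proof}
Put $J=2n+1$. The function
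$\phi(t)=\sum_{i=0}^{J-1}(i/J)\,\varrho(1-J\langle t-i/J\rangle)$ is the
piecewise linear interpolant of the fractional part at the nodes $J^{-1}\Z$.
Hence $t-\phi(t)=\lfloor t\rfloor$ unless the fractional part of $t$ exceeds
$1-1/J$. Set
\[
 t_{s,j}=(K-1)u_j+s/J\in[0,K),\qquad Q_s(u)_j=t_{s,j}-\phi(t_{s,j}).
\]
For each $j$, the exception occurs for at most one $s$. At least $n+1$ indices
therefore have $Q_s(u)_j=\lfloor t_{s,j}\rfloor$ for all $j$, and
$|\lfloor t_{s,j}\rfloor-Ku_j|\le2$. Finally, $(t_{s,j}-i/J)/K$ lies in $[-1,1]$
and is affine in $u_j$ with bounded coefficients. The programs above compute
$Q_s$ within the stated bounds.
\end{proof}

\subsection{Reading uniform averages}\label{sec:avg-reader}

For $D\ge1$, a base $B\ge4$, and a string $e\in\{0,1,2\}^{D-1}$, put
\[
 \tau(e):=\sum_{l=1}^{D-1}e_lB^{-l}\in[0,1],
 \qquad
 \sigma_i(e):=\sum_{l=1}^{i}(e_l-1)\quad(0\le i<D).
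\]

\begin{definition}[Reader]
A \emph{reader} of dimension $p$ for $(\Lambda,D)$ consists of a base $B$, a map
$\gamma:[0,1]\to[0,1]^p$, and a program $\Gamma$ such that
\begin{equation}\label{eq:reader}
 \Bigl|\Gamma\Bigl(\sum_j\lambda_j\gamma(\tau(e^j)),\,i\Bigr)
 -\sum_j\lambda_j\sigma_i(e^j)\Bigr|\le1
\end{equation}
for all $\lambda\in\Lambda$, all strings $e^1,e^2,\ldots$, and all integers
$0\le i<D$.
\end{definition}

For $D=1$, the zero program is a reader of dimension one for every $\Lambda$.

\begin{lemma}[Reader for uniform averages]\label{lem:avg-reader}
For uniform averages of $q$ strings there is a tame reader with $\gamma(t)=t$
and length $O(1+(D-1)\log2q)$. Its error in \eqref{eq:reader} is zero.
\end{lemma}

\begin{proof}
Assume $D\ge2$, and let $B$ be the power of two in $(4q,8q]$. Put
$\bar e_l=q^{-1}\sum_je^j_l$. Multiply the first input by $q/B$ and then by $B$,
which gives $t_0=\sum_lq\bar e_lB^{-l}$. Set $t_l=\langle Bt_{l-1}\rangle$. The
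numbers $q\bar e_l$ are integers in $[0,2q]$, and $2q/(B-1)\le1/2$. Induction
therefore gives
\[
 t_l=\sum_{m>l}q\bar e_mB^{l-m}\in[0,1/2],
 \qquad \bar e_l=(Bt_{l-1}-t_l)/q.
\]
Let $\chi_1=\varrho(i)$ and $\chi_{l+1}=\varrho(\chi_l-1)$. Then
$\med(-\chi_l,\bar e_l-1,\chi_l)$ equals $\bar e_l-1$ for $l\le i$ and vanishes
for $l>i$. Summing these terms gives the required output. Each of the $D-1$
stages is tame and has length $O(\log B)$.
\end{proof}

\subsection{Reading convex combinations}\label{sec:cvx-reader}

Real coefficients mix all digits, whatever the base. We will separate the $k$
strings before reading them, using the following general fact. Write
$\D_N=2^{-N}\Z\cap[0,1)$. A function is \emph{semialgebraic over $\mathbb Q$} if
its graph is defined by a first-order formula in inequalities between integer
polynomials. It need not be continuous.

\begin{lemma}[Semialgebraic functions in linear length]\label{lem:semialg}
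Let $N\ge1$.
\begin{enumerate}
\item For every $W>0$, a program of length $O(N)$ computes $uw$ exactly for all
$u\in\D_N$ and $|w|\le W$.
\item Let $\psi:[0,1]^p\to[0,1]$ be semialgebraic over $\mathbb Q$. A program
with $O_\psi(1)$ registers and length $O_\psi(N)$ maps every $u\in\D_N^p$ to a
number in $\D_N$ within $2^{-N}$ of $\psi(u)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $v\in2^{-n}\Z$, a bit $\epsilon$, and $|w|\le W$, we have
\begin{equation}\label{eq:gates}
 \mathbf 1_{\{v>0\}}=\min\{1,\varrho(2^nv)\},
 \qquad
 \epsilon w=\med(-W\epsilon,w,W\epsilon).
\end{equation}
For (i), extract the binary digits $\epsilon_l$ of $u$ in order, by comparing
the current remainder with $2^{-l}$, and accumulate $2^{-l}\epsilon_lw$.

For (ii), the Tarski--Seidenberg theorem \cite{BCR} expresses the condition
$t\le\psi(u)$ as a fixed Boolean combination of conditions $F_j(u,t)>0$. Here
the $F_j$ are finitely many integer polynomials, say of degree at most
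$\nu\ge1$. Let $V(u,t)$ list all monomials of degree at most $\nu$. On
$\D_N^{p+1}$, each $F_j$ is a linear function of $V$ with values in
$2^{-\nu N}\Z$. By \eqref{eq:gates}, the bit $\mathbf 1_{\{t\le\psi(u)\}}$ can be
computed from $V(u,t)$ in length $O_\psi(1)$.

Compute $V(u,0)$ using (i), and set $t_0=0$. For $l=1,\ldots,N$, let
$t'=t_{l-1}+2^{-l}\in\D_N$. By the binomial theorem, $V(u,t')$ is a linear
function of $V(u,t_{l-1})$ with coefficients depending only on $l$. Compute
$\epsilon=\mathbf 1_{\{t'\le\psi(u)\}}$, set $t_l=t_{l-1}+2^{-l}\epsilon$, and
update
\[
 V(u,t_l)=V(u,t_{l-1})+\epsilon\,[V(u,t')-V(u,t_{l-1})].
\]
This stage has length $O_\psi(1)$ by \eqref{eq:gates}. Induction gives
$t_l\le\psi(u)\le t_l+2^{-l}$, so $t_N$ is the required output.
\end{proof}

For the rest of this subsection, let $p=2k-1$ and
$\gamma(t)=(t,t^2,\ldots,t^p)$. For
$y=(\lambda,\tau)\in Y:=\Delta_k\times[0,1]^k$, put
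\[
 \mu_y:=\sum_j\lambda_j\delta_{\tau_j},
 \qquad \mathfrak m(y):=\sum_j\lambda_j\gamma(\tau_j).
\]

\begin{lemma}[Moment comparison; cf.\ \cite{WuYang}]\label{lem:moments}
Let $0<\delta\le1$ and $\|\mathfrak m(y)-\mathfrak m(y')\|_\infty\le\delta$.
Every $H$-Lipschitz function $g$ on $[0,1]$ satisfies
$|\int g\,d\mu_y-\int g\,d\mu_{y'}|\le C_kH\delta^{1/p}$.
\end{lemma}

\begin{proof}
Let $F$ be the difference of the two distribution functions. Integration by
parts bounds the left side by $H\int_0^1|F|$ and gives
$|\int_0^1t^{l-1}F(t)\,dt|\le\delta$ for $1\le l\le p$. There are at most $2k$
atoms, so $F$ has at most $2k-1$ nonzero steps and $s\le p-1$ sign changes.
Choose $\Pi(t)=\pm\prod_{j=1}^s(t-t_j)$ with $t_j\in[0,1]$ and $\Pi F\ge0$. The
absolute values of its coefficients sum to at most $2^s$, so
$\int_0^1|\Pi F|\le2^p\delta$. With $\varepsilon=\delta^{1/p}$, we have
$|\Pi|\ge\varepsilon^{p-1}$ outside a set of measure at most $2p\varepsilon$.
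Since $|F|\le1$, it follows that $\int_0^1|F|\le(2p+2^p)\varepsilon$.
\end{proof}

\begin{lemma}[Reader for convex combinations]\label{lem:cvx-reader}
For $(\Delta_k,D)$ there is a reader of dimension $2k-1$ with $O_k(1)$ registers
and length $O_k(D)$.
\end{lemma}

\begin{proof}
Take $B=8$, and let $G$ be the program of Lemma~\ref{lem:avg-reader} for $q=1$.
Thus $G(\tau(e),i)=\sigma_i(e)$. Because $G$ is tame and has length $O(D)$,
there is $H=2^{O(D)}$ such that $G(\cdot,i)$ is $H$-Lipschitz and bounded by $H$
on $[0,1]$ for all $0\le i<D$. It suffices to approximate
$\int G(\cdot,i)\,d\mu_y$ within $1$, given $\mathfrak m(y)$ and $i$.

For $u\in[0,1]^p$, let $\psi(u)$ be the lexicographically smallest minimizer of
$\|\mathfrak m(\cdot)-u\|_\infty$ on the compact set $Y$. The $2k$ coordinates
of $\psi$ are semialgebraic over $\mathbb Q$ and depend only on $k$.

Let $N\ge2$. For $s=0,\ldots,2p$, compute $u=2^{-N}Q_s(\mathfrak m(y))$ by
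Lemma~\ref{lem:round}. Apply Lemma~\ref{lem:semialg}(ii) to each coordinate of
$\psi$, obtaining $(\hat\lambda,\hat\tau)$. Then use
Lemma~\ref{lem:semialg}(i) to form $\sum_j\hat\lambda_jG(\hat\tau_j,i)$. Let
$\Gamma$ be the median of these $2p+1$ values.

If $s$ is good, minimality gives
\[
 \|\mathfrak m(\psi(u))-\mathfrak m(y)\|_\infty
 \le2\|u-\mathfrak m(y)\|_\infty\le2^{2-N},
\]
and $(\hat\lambda,\hat\tau)\in\D_N^{2k}$ is within $2^{-N}$ of $\psi(u)$ in every
coordinate. By Lemma~\ref{lem:moments}, the error of this branch is at most
\[
 C_kH2^{(2-N)/p}+2kH2^{-N}.
\]
This is at most $1$ for some $N=O_k(D)$. A majority of the branches are good, so
$\Gamma$ satisfies \eqref{eq:reader}. Its length is $O_k(N+D)=O_k(D)$.
\end{proof}

\subsection{Construction under integer budgets}\label{sec:assembly}

\begin{proposition}[From readers to schemes]\label{prop:assembly}
Let $D$ be a power of two and let $S$ be an integer with $SD\ge2^{d+1}$. Suppose
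that $(\Lambda,D)$ has a reader of dimension $p$ with $w$ registers and length
$\ell$. Then there is a scheme with $(p+1)S-1$ latent coordinates such that
\[
 P_\Phi\le C_{p,w}(S+D+\ell),\qquad \calR_\Lambda\le C(SD)^{-\alpha/d}.
\]
For the reader of Lemma~\ref{lem:avg-reader}, it satisfies
$\|\theta_f\|_\infty\le R_d$ for all $f$.
\end{proposition}

\begin{proof}
Let $K\ge2$ be the largest power of two with $2K^d\le SD$, and put
$\eta=2K^{-\alpha}$.

\step{1}{Encode one target.}
Give $\beta\in\{0,\ldots,K-1\}^d$ the address
\[
 a(\beta)=K+\beta_d+2K\sum_{j<d}\beta_jK^{d-1-j}<2K^d.
\]
For $f\in\calH$, prescribe $y_0=0$ and $y_{a(\beta)}=f(\beta/K)$. Interpolate
linearly between the prescribed indices, and extend constantly after the last
one. Two consecutive prescribed indices either belong to grid points at distance
$1/K$ or differ by at least $K$. Thus $|y_j|\le1$ and $|y_j-y_{j-1}|\le\eta$.

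For $0\le m<S$, let $b_m=y_{mD}$, and let $e^{(m)}\in\{0,1,2\}^{D-1}$ have the
entries
\[
 e^{(m)}_l=1+\lfloor y_{mD+l}/\eta\rfloor-\lfloor y_{mD+l-1}/\eta\rfloor.
\]
Telescoping gives
\begin{equation}\label{eq:table}
 |b_m+\eta\,\sigma_i(e^{(m)})-y_{mD+i}|\le\eta\qquad(0\le i<D).
\end{equation}
Let $\xi_f$ list $b_1,\ldots,b_{S-1}$ and the $S$ vectors
$\gamma(\tau(e^{(m)}))$. The value $b_0=0$ is not stored. All entries lie in
$[-1,1]$.

\step{2}{Load one block of a merged latent vector.}
Write $\bar b_m$ and $\bar\gamma_m$ for the blocks of
$\sum_j\lambda_j\xi_{f_j}$, with $\bar b_0=0$, and put
$\bar f=\sum_j\lambda_jf_j\in\calH$. Given $x$, run the following branch for each
$s=0,\ldots,2d$. Compute $\beta=Q_s(x)$ and $a(\beta)$, and store $D$ in a
register. For $m=0,\ldots,S-1$ in turn, form
\[
 u_m=a(\beta)-mD,\qquad
 \chi_m=\varrho\bigl(1-\varrho(-u_m)-\varrho(u_m-D+1)\bigr),
\]
where $u_m$ is obtained from $u_{m-1}$ by subtracting the stored value $D$.

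Suppose that $s$ is good, and write $a(\beta)=m_*D+i$ with $0\le i<D$. Then
$\chi_m=\mathbf 1_{\{m=m_*\}}$. Any numbers $c_m$ with $|c_{m_*}|\le1$ satisfy
\[
 \sum_m\med(-\chi_m,c_m,\chi_m)=c_{m_*}.
\]
Apply this to $u_m/D$, to $\bar b_m$, and to each coordinate of $\bar\gamma_m$.
We obtain $i$, $\bar b_{m_*}$, and $\bar\gamma_{m_*}$. Latent coordinates enter
only as constant terms. This part of the program is tame and has length
$O_p(S+\log K+\log D)=O_p(S+D)$.

\step{3}{Decode and take the median.}
The branch returns $\bar b_{m_*}+\eta\,\Gamma(\bar\gamma_{m_*},i)$. For good $s$,
\eqref{eq:reader} and the $\lambda$-average of \eqref{eq:table} place this value
within $2\eta$ of $\bar f(\beta/K)$. Also
$|\bar f(\beta/K)-\bar f(x)|\le(2\sqrt d/K)^\alpha$. The median of the branches
therefore has error at most $CK^{-\alpha}$ at every $x$. Since
$K>\frac12(SD/2)^{1/d}$, the error bound follows. The bounds on the number and
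size of the parameters follow from Section~\ref{sec:programs}.
\end{proof}

\subsection{Matching the prescribed budgets}\label{sec:budgets}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For (ii), use Lemma~\ref{lem:cvx-reader} and put $p=2k-1$, $\kappa=1$. For (iii),
use Lemma~\ref{lem:avg-reader} and put $p=1$, $\kappa=\log2q$. For (i), use the
zero reader with $D=1$ and put $p=1$, $\kappa=P$. In each case
Proposition~\ref{prop:assembly} gives
\[
 P_\Phi\le C_0\bigl(S+(D-1)\kappa\bigr),
\]
where $C_0\ge1$ depends only on $d$ and, in case (ii), on $k$.

Assume $P\ge2C_0$. Set
\[
 S=\min\bigl\{\lfloor(M+1)/(p+1)\rfloor,\ \lfloor P/(2C_0)\rfloor\bigr\},
\]
and let $D$ be the largest power of two not exceeding $1+P/(2C_0\kappa)$. In case
(i) this gives $D=1$. Both budgets are respected, and unused latent coordinates
are ignored. Since $M\ge p$, we have $S\ge r/\max\{2p+2,4C_0\}$. Hence $SD$ is at
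least a constant multiple of $r(1+P/\kappa)$, and
Proposition~\ref{prop:assembly} proves the claim when $SD\ge2^{d+1}$.

If $P<2C_0$ or $SD<2^{d+1}$, then $r(1+P/\kappa)$ is bounded by a constant. The
zero network has error at most $1$, which suffices after enlarging $C$ or $C_k$.
\end{proof}

\section{Proof of the H\"older lower bounds}\label{sec:lower}

All three bounds use the same targets. For $n\ge1$, choose grid points
$x_1,\ldots,x_n\in[0,1]^d$ at mutual distances at least $\frac12n^{-1/d}$, and put
\[
 h:=\tfrac14n^{-\alpha/d},\qquad
 f_v(x):=\min\Bigl\{1,\ \min_j\bigl(hv_j+\|x-x_j\|_2^\alpha\bigr)\Bigr\}
 \quad(v\in\{\pm1\}^n).
\]
Then $f_v\in\calH$. Since $\|x_i-x_j\|_2^\alpha\ge2h$ for $i\ne j$, we have
$f_v(x_j)=hv_j$. Given a scheme, write $\theta_v$ for $\theta_{f_v}$.

\subsection{Opposite facets and the threshold}

We use the Borsuk--Ulam theorem in the following form \cite{Matousek}: every
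continuous odd map $S^m\to\R^m$ has a zero.

\begin{proposition}[Collisions between opposite facets]\label{prop:cube}
Let $r\le2k-2$ and $n=r+2$, and assign a point $w_v\in\R^r$ to each
$v\in\{\pm1\}^n$. There are an index $j$ and probability vectors $\lambda,\mu$ on
$\{\pm1\}^n$, each with at most $k$ nonzero entries, such that
\begin{equation}\label{eq:collision}
 \supp\lambda\subseteq\{v:v_j=1\},\qquad
 \supp\mu\subseteq\{v:v_j=-1\},\qquad
 \sum_v\lambda_vw_v=\sum_v\mu_vw_v.
\end{equation}
\end{proposition}

\begin{proof}
Suppose that no such triple exists.

\step{1}{Attach a sign to each pair of facets.}
Let $\calQ_j$ be the polytope of all pairs of probability vectors satisfying
\eqref{eq:collision}, with no restriction on the sizes of their supports. It is
defined by nonnegativity and $r+2\le2k$ linear equations. A vertex therefore has
at most $2k$ nonzero entries, and a point on an edge has at most $2k+1$.

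By assumption, each vertex satisfies $|\supp\lambda|>k$ or $|\supp\mu|>k$, and it
cannot satisfy both. Give it the sign $+1$ in the first case and $-1$ in the
second. The midpoint of an edge with endpoints of opposite signs would have at
least $2k+2$ nonzero entries. Since the graph of a polytope is connected, all
vertices of a nonempty $\calQ_j$ have the same sign $\epsilon_j$.

\step{2}{Show that the signs are compatible.}
Let $X$ be the boundary of $[-1,1]^n$, which radial projection identifies with
$S^{r+1}$. For $z\in X$, define
\[
 \pi_z(v)=\prod_{j=1}^n\frac{1+z_jv_j}{2},\qquad
 F(z)=\sum_v\bigl(\pi_z(v)-\pi_{-z}(v)\bigr)w_v.
\]
Each $\pi_z$ is a probability vector, and $F$ is continuous and odd. Let $X_0$ be
the zero set of $F$. For $z\in X_0$, let $\calQ(z)$ consist of the pairs of
probability vectors with $\sum_v\lambda_vw_v=\sum_v\mu_vw_v$,
$\supp\lambda\subseteq\supp\pi_z$, and $\supp\mu\subseteq\supp\pi_{-z}$. This
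polytope contains $(\pi_z,\pi_{-z})$.

If $z_j=1$, then $\calQ(z)$ is a face of $\calQ_j$. If $z_j=-1$, it becomes a face
of $\calQ_j$ after $\lambda$ and $\mu$ are exchanged. In both cases all its
vertices have sign $z_j\epsilon_j$. Hence $\epsilon(z):=z_j\epsilon_j$ does not
depend on the choice of $j$ with $|z_j|=1$. This function is odd. It is constant
on each of the finitely many closed sets $X_0\cap\{z_j=1\}$ and
$X_0\cap\{z_j=-1\}$, so it is continuous on $X_0$.

\step{3}{Apply the Borsuk--Ulam theorem.}
Extend $\epsilon$ continuously to $X$ by Tietze's theorem, and let
$\tilde\epsilon$ be the odd part of the extension. If $X_0$ is empty, take
$\tilde\epsilon=0$. Then $(F,\tilde\epsilon):X\to\R^{r+1}$ is continuous, odd, and
nowhere zero, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cvx}]
Take $n=r+2$, and apply Proposition~\ref{prop:cube} to affine coordinates of the
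vectors $\theta_v$. We obtain two merges of at most $k$ networks with identical
parameters. Their targets take the values $h$ and $-h$ at $x_j$. One of the two
errors is at least $h=\frac14(r+2)^{-\alpha/d}$.
\end{proof}

This proof uses no property of the map $\theta\mapsto\Phi_\theta$. It applies to
every architecture and activation function.

\subsection{Geometric superposition}

Consider a scheme whose error for uniform averages of $q$ networks is less than
$h/18$. We will bound $n$ from above. Let $T\ge1$ be an integer with $3^T\le q$.
For $\mathbf v=(v^1,\ldots,v^T)\in(\{\pm1\}^n)^T$, put
\[
 \omega(\mathbf v):=\frac1q\sum_{t=1}^T3^{T-t}\theta_{v^t}.
\]
These points form a set $\Omega$ in an affine subspace of dimension at most $r$.
An \emph{anchor of order $\ell$} is a sum of $\ell$ points of $\Omega$, with
repetitions allowed.

\begin{lemma}[Every difference is detected]\label{lem:super}
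Let $\mathbf v\ne\tilde{\mathbf v}$, and let $0\le\ell\le q3^{-T}$ be an integer.
There are an index $j$, a vector $\zeta$, and a number $a\in[1,q]$ with the
following property. For every anchor $Z$ of order $\ell$, both
\[
 \theta=\zeta+Z\quad\text{and}\quad
 \tilde\theta=\theta+a\bigl(\omega(\tilde{\mathbf v})-\omega(\mathbf v)\bigr)
\]
are uniform averages of $q$ vectors $\theta_v$, and
$|\Phi_\theta(x_j)-\Phi_{\tilde\theta}(x_j)|>h/18$. In particular,
$|\Omega|=2^{nT}$.
\end{lemma}

\begin{proof}
Let $s$ be the first index with $v^s\ne\tilde v^s$, and choose $j$ with
$v_j^s\ne\tilde v_j^s$. Put $u=\lfloor q3^{-T}\rfloor$ and $a=u3^{s-1}$.

Form a list with $a3^{T-t}$ copies of $v^t$ for each $t\ge s$. It has at most
$u3^T/2\le q/2$ entries. Append the $\ell(3^T-1)/2\le q/2$ sign vectors that make
up $Z$, and fill the list to length $q$ with copies of $(1,\ldots,1)$. The average
of the corresponding parameters is $\zeta+Z$, with $\zeta$ independent of $Z$.
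Replacing $v^t$ by $\tilde v^t$ in the first part of the list gives
$\tilde\theta$.

At $x_j$, the two averaged targets differ by at least
\[
 \frac{2ha}{q}\Bigl(3^{T-s}-\sum_{t>s}3^{T-t}\Bigr)
 \ge\frac{ha3^{T-s}}{q}=\frac{hu3^{T-1}}{q}\ge\frac h6.
\]
Subtracting the two approximation errors leaves more than $h/18$.
\end{proof}

\subsection{Bounded parameters}

\begin{proof}[Proof of Theorem~\ref{thm:avg}(i)]
For $q\le2$, use \eqref{eq:zhang}. Otherwise take $T=\lfloor\log_3q\rfloor$, so
that $T\ge\frac15\log2q$. Put $n=\lceil Ar(1+P/\log2q)\rceil$, where $A\ge1$ will
be chosen below. Suppose that a scheme with $\|\theta_f\|_\infty\le R$ has error
less than $h/18$.

Let $n_0,\ldots,n_{L+1}$ be the layer widths and
$H_l=\prod_{i=1}^lR(n_{i-1}+1)$. For inputs in $[0,1]^d$ and parameters in
$[-R,R]$, induction shows that the values in layer $l$ are bounded by $H_l$. It
also shows that they change by at most $lH_l\delta$ when each parameter changes
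by at most $\delta$. Since $\sum_{i=1}^{L+1}(n_{i-1}+1)\le P$, we have
$(L+1)H_{L+1}\le(4R)^P$.

Lemma~\ref{lem:super} with $\ell=0$ now shows that distinct points of $\Omega$ are
at distance at least $\rho=h/(18q(4R)^P)$ in the maximum norm. The set $\Omega$
has diameter at most $2R$. Comparing volumes in its affine span gives
$2^{nT}\le(1+4R/\rho)^r$, and hence
\[
 nT\le C_Rr(P+\log2q+\log n).
\]
The left side is at least $\frac15Ar(P+\log2q)$, while $n\le3AP^2$ gives
$\log n\le\log(3A)+2P$. This is a contradiction when $A$ is large in terms of
$R$. The error is therefore at least $h/18=n^{-\alpha/d}/72$.
\end{proof}

\subsection{Unbounded parameters}

Without a parameter bound, $\Omega$ may cluster at arbitrary scales and in
different directions at each scale. We follow these clusters and choose a random
anchor adapted to all of them. The tool is the following case of
\cite[Theorem~1.1]{BL}.

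\begin{theorem}[Basu--Lerario tube bound]\label{thm:tube}
Let $F$ be a nonzero real polynomial in $m$ variables of degree at most $\nu$.
Let $Y$ be uniform in a Euclidean ball of radius $\sigma$ in $\R^m$. For every
$\varepsilon>0$,
\[
 \mathbb P\bigl(\operatorname{dist}(Y,F^{-1}(0))\le\varepsilon\bigr)
 \le\frac{16m\nu\varepsilon}{\sigma}
 \Bigl(1+\frac{(4\nu+1)\varepsilon}{\sigma}\Bigr)^{m-1}.
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:avg}(ii)]
Set
\[
 g=\lfloor q^{1/4}\rfloor\ge P^{16},\qquad
 T=\lfloor\log_3g\rfloor,\qquad
 J=\lfloor6P/\log g\rfloor+1.
\]
Since $P\ge4$, we have $J\le P$, $q\le g^5$, and $q3^{-T}\ge g^3$. Moreover,
$T\ge\frac15\log2g\ge\frac1{25}\log2q$. Take
$n=\lfloor150r(1+P/\log2q)\rfloor+1$. Then $nT>r(6P+11\log g)$, so
\begin{equation}\label{eq:many}
 2^{nT}>g^{r(J+10)}.
\end{equation}
Suppose that some scheme has error less than $h/18$.

\step{1}{Construct nested clusters.}
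Start with $\Omega_0=\Omega$. Given $\Omega_i$ with at least two points, let $V_i$
be the span of $\Omega_i-\Omega_i$, of dimension $r_i\le r$. Choose a basis
$b_{i,1},\ldots,b_{i,r_i}\in\Omega_i-\Omega_i$ of $V_i$ with the largest absolute
determinant. Let $\|\cdot\|_i$ be the maximum norm in this basis. By Cramer's
rule, $\Omega_i$ has diameter at most $1$ in this norm, so it lies in a unit
cube. Divide the cube into $g^{r_i}$ equal subcubes, and let $\Omega_{i+1}$ be the
part of $\Omega_i$ in a most populated one.

By \eqref{eq:many}, the sets $\Omega_0,\ldots,\Omega_{J+10}$ all have at least two
points. Since $\|b_{i+1,l}\|_i\le1/g$,
\begin{equation}\label{eq:norms}
 \|w\|_i\le(r/g)\|w\|_{i+1}\qquad(w\in V_{i+1}).
\end{equation}
Choose distinct $\omega(\mathbf v),\omega(\tilde{\mathbf v})\in\Omega_{J+10}$, and
put $\ell=g\sum_{i<J}r_i\le gP^2\le q3^{-T}$. Let $j,\zeta,a$ be given by
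Lemma~\ref{lem:super}, and set
$\Delta=a(\omega(\tilde{\mathbf v})-\omega(\mathbf v))$. From \eqref{eq:norms} and
$r\le g^{1/2}$ we get $\|\Delta\|_J\le q(r/g)^{10}\le1$.

\step{2}{Choose a random anchor.}
For $0\le i<J$, let $Y_i$ be uniform in the Euclidean ball inscribed in
$[0,g]^{r_i}$, independently for different $i$. Put
$Z_i=\sum_l\lfloor Y_{i,l}\rfloor b_{i,l}$. Write $b_{i,l}=b^+_{i,l}-b^-_{i,l}$
with $b^\pm_{i,l}\in\Omega$, and let $Z_*=g\sum_{i<J}\sum_lb^-_{i,l}$. Then
\[
 Z:=Z_*+\sum_{i<J}Z_i
 =\sum_{i<J}\sum_l\Bigl(\lfloor Y_{i,l}\rfloor b^+_{i,l}
 +\bigl(g-\lfloor Y_{i,l}\rfloor\bigr)b^-_{i,l}\Bigr)
\]
is an anchor of order $\ell$. For $0\le i\le J$, define
\[
 c_i=\zeta+Z_*+\sum_{l<i}Z_l,\qquad
 \calB_i=c_i+\{w\in V_i:\|w\|_i\le2g\}.
\]
By \eqref{eq:norms} and $2r\le g$,
\begin{equation}\label{eq:nested}
 \calB_{i+1}\subseteq c_i+Z_i+\{w\in V_i:\|w\|_i\le2r\}\subseteq\calB_i.
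\end{equation}
The last box $\calB_J$ contains both $\theta=\zeta+Z$ and
$\tilde\theta=\theta+\Delta$.

\step{3}{Bound the probability that a polynomial changes sign.}
Fix a polynomial $F$ of degree at most $P$ on the parameter space. Signs take
values in $\{-1,0,1\}$. Let $A_i$ be the event that the sign of $F$ is not
constant on $\calB_i$. It is determined by $Y_0,\ldots,Y_{i-1}$, and
$A_{i+1}\subseteq A_i$.

Condition on values of these variables for which $A_i$ holds. The polynomial
$y\mapsto F(c_i+\sum_ly_lb_{i,l})$ is then nonzero. If $A_{i+1}$ holds, $F$ has a
zero in the convex set $\calB_{i+1}$. By \eqref{eq:nested}, $Y_i$ is then within
Euclidean distance $(2r+1)\sqrt r\le3P^{3/2}$ of the zero set of this polynomial.
Theorem~\ref{thm:tube} with $\sigma=g/2$ bounds the conditional probability of
$A_{i+1}$ by
\[
 \frac{96P^{7/2}}{g}\exp\Bigl(\frac{30P^{7/2}}{g}\Bigr)
 \le\frac{192P^{7/2}}{g}\le g^{-1/2}.
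\]
Consequently, $\mathbb P(A_J)\le g^{-J/2}<2^{-3P}$.

\step{4}{Apply the estimate to the network.}
Fix the input $x_j$. There are at most $2^P$ ways to declare each hidden unit
active or inactive. For each of them, replace the active ReLUs by the identity
and the others by zero. The preactivations and the output become polynomials of
degree at most $P$ in the parameters. Collect these preactivations, together
with the output minus $mh/18$ for each integer $|m|\le18$. Over all patterns this
gives at most $2^P(P+37)\le2^{3P}$ polynomials.

By Step~3, there is an anchor for which all of them have the same sign at
$\theta$ as at $\tilde\theta$. Induction over the layers shows that the two
networks have the same activation pattern at $x_j$. Their outputs therefore
compare in the same way with each $mh/18$, $|m|\le18$. Both outputs have absolute
value less than $19h/18$, because both networks are uniform averages whose
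targets lie in $[-h,h]$ at $x_j$. Thus the outputs differ by at most $h/18$,
contradicting Lemma~\ref{lem:super}. Every scheme has error at least
$h/18=n^{-\alpha/d}/72$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The optimal rate of an affine latent parameterization is compatible with
parameter averaging, although it requires a discontinuous encoding. Convex
combinations of $k$ networks retain the rate $(P\min\{M,P\})^{-\alpha/d}$ from
$M=2k-1$ onward, and below this dimension they admit only the linear rate.
Uniform averages of $q$ networks need no additional latent coordinates. They
replace the factor $P$ by $1+P/\log2q$, and this loss is necessary when the
parameters are bounded or $q\ge P^{64}$.

It remains to determine how the optimal constant for convex combinations
depends on $k$, and whether unbounded parameters can reduce the logarithmic loss
when $q$ is small compared with $P$.

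\end{document}
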